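# MPC on manifolds with a relaxed terminal condition, and the exact stabilizing horizon for fast-sampled, fully actuated mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the stability theorem of Kalabić, Gupta, Di Cairano, Bloch and Kolmanovsky for model predictive control (MPC) on manifolds. The decrease condition on the terminal cost is replaced by a weaker inequality that lets the optimal cost grow along the closed loop. We verify this inequality for fully actuated mechanical systems on compact manifolds, with a rate limit, unconstrained inputs and no potential forces. The stage cost has configuration, velocity and quadratic input terms, the sampling period $h$ is small, and either the input weight is scalar or the rate limit is small. In this setting, MPC without terminal cost or terminal constraint is exponentially stabilizing on the whole constraint set if and only if staying at rest is optimal only at the target. The horizons with this property form an interval $[N^*,\infty)$. For spacecraft attitude with the weights of Kalabić et al., $hN^*\to t_*\sqrt{j_3}$ as $h\to0$, where $t_*\approx2.49$ and $j_3$ is the largest moment of inertia. Any longer prediction time also suffices under an arbitrary torque bound, once the rate limit and $h$ are small enough.

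## 1. Introduction

Stability of MPC is usually obtained from a terminal set and a terminal cost that decreases under a local control law [2]. Kalabić et al. [1] carried this construction to manifolds. Their main theorem gives recursive feasibility and asymptotic stability on the states that can reach the terminal set within the horizon. On a compact manifold, a horizon that covers the longest maneuver therefore gives global stability, although topology obstructs continuous global feedback [1, 3].

Their leading example is the attitude of a rigid body, predicted with the Lie group variational integrator [4],
$$g_{k+1}=g_kf_k,\qquad f_{k+1}J-Jf_{k+1}^{\rm T}=Jf_k-f_k^{\rm T}J+h^2\tau_k^\times. \tag{1}$$
Here $g_k,f_k\in{\rm SO}(3)$, $\tau_k$ is the torque and $h$ is the sampling period. With a local terminal set, the required horizon grows without bound as the torque bound or the rate limit decreases. This raises the question of how much prediction is actually necessary.

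Much is known about weakening the terminal conditions. They can be dropped when the optimal cost is bounded by a multiple of the stage cost and the horizon is long enough [5, 6]. The sharpest estimates of this kind [7, 8] are tight for a one-step decrease over a class of systems, but only sufficient for a given system. For minimum-phase systems, short horizons can be obtained by making the input cheap [9]. Recent work recovers the usual region of attraction without a terminal constraint [10], and characterizes when the cost decreases by the full stage cost [11]. In the opposite direction, Müller and Worthmann [12] showed that MPC can fail because standing still is optimal. An exact stability test must use some structure, since the general question is undecidable even for linear MPC [13].

Our first result, Theorem 1, contains the main theorem of [1] and does not require the optimal cost to decrease. Its proof compares each optimal plan with the next $N$ steps of the closed loop itself.

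Our main result, Theorem 5, concerns fully actuated mechanical systems without potential forces on any compact connected manifold. It assumes fast sampling, no input constraint, and a scalar input weight or a small rate limit. It shows that the obstruction found in [12] is then the *only* one, and it determines every stabilizing horizon. We know of no earlier necessary and sufficient horizon condition for these systems.

For (1), we bound the smallest stabilizing horizon independently of the rate limit. For the weights simulated in [1], we compute it to leading order as $h\to0$, for every rigid body.

Section 2 presents the relaxed terminal condition and Section 3 verifies it for mechanical systems. Section 4 determines the stabilizing horizons, Section 5 treats the spacecraft, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1. Notation

We write $\mathbb Z_N=\{0,\dots,N-1\}$. The Euclidean norm is $|\cdot|$, and $|u|_R^2=u^{\rm T}Ru$. The matrix $\tau^\times$ represents the cross product with $\tau$, and $(\cdot)^\vee$ is the inverse of $(\cdot)^\times$. For a symmetric $3\times3$ matrix $A$, we put $\tilde A={\rm tr}(A)I-A$. From Section 2 on, $x_i$ is a predicted state and $x(k)$ is a closed-loop state.

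## 2. MPC on manifolds with a relaxed terminal condition

Let $M$ be a smooth manifold with metric $d$, and let $U$ be a manifold of inputs. The constraints are given by a compact set $\mathcal Z\subset M\times U$. The dynamics $f:\mathcal Z\to M$ are continuous, with $f(x_e,u_e)=x_e$. The terminal set $\mathcal X_T\ni x_e$ is compact. The costs $L:\mathcal Z\to[0,\infty)$ and $F:\mathcal X_T\to[0,\infty)$ are continuous and vanish at the equilibrium.

A *plan* from $x$ is a sequence with $x_0=x$, $(x_i,u_i)\in\mathcal Z$ and $x_{i+1}=f(x_i,u_i)$ for $i\in\mathbb Z_N$, and $x_N\in\mathcal X_T$. We write $L_i=L(x_i,u_i)$. On the set $\mathcal D_N$ of states that have a plan, let
$$V_N(x)=\min\Big\{F(x_N)+\sum_{i\in\mathbb Z_N}L_i\Big\}. \tag{2}$$
The minimum is attained by compactness. A *closed-loop trajectory* applies the first input of an optimal plan at every step. Optimal plans need not be unique, and our stability statements cover all choices.

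Let $\kappa:\mathcal X_T\to U$ satisfy
$$(x,\kappa(x))\in\mathcal Z,\qquad f(x,\kappa(x))\in\mathcal X_T. \tag{3}$$
The cost of appending one step to a plan that ends at $x$ is
$$E(x)=L(x,\kappa(x))+F(f(x,\kappa(x)))-F(x). \tag{4}$$
In [1] it is required that $E\le0$. We allow $E$ to be positive.

**Theorem 1.** *Let $S:\mathcal D_N\to[0,\infty)$ be bounded and let $\theta\ge0$. If $\theta>0$, assume $\mathcal D_N\subset\mathcal X_T$. Suppose that each optimal plan is assigned a number $\Delta\ge0$ such that*
$$E(x_N)\le L_0+\theta\big[V_N(x_0)-NL_0-F(x_0)\big]+S(x_0)-S(x_1)-\Delta, \tag{5}$$
*where the bracket is omitted if $\theta=0$.*

*(i) Every closed-loop trajectory from $\mathcal D_N$ remains in $\mathcal D_N$, and $\sum_k\Delta(k)<\infty$.*

*(ii) Suppose also that $\Delta\ge\gamma(d(x_0,x_e))$ for a class $\mathcal K$ function $\gamma$, and that $V_N(x)+S(x)\to0$ as $x\to x_e$ in $\mathcal D_N$. Then $x_e$ is asymptotically stable on $\mathcal D_N$, and*
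$$\sum_{k\ge0}\Delta(k)\le V_N(x(0))+S(x(0)). \tag{6}$$

The proof is in Appendix A.

**Remark 1.** Theorem 1 of [1] is the case $\theta=0$, $S=0$, $\Delta=L_0$. Indeed, $E\le0$ gives (5), and it gives $V_N\le F$ on $\mathcal X_T$, which in [1] is a neighborhood of $x_e$. For $\theta=0$ and general $S$, (5) is the familiar relaxed decrease condition [5, 6, 8].

The new case is $\theta>0$. With $F=0$ and $\theta=1/(N-1)$, the first two terms on the right of (5) add up to the mean of $L_1,\dots,L_{N-1}$. Up to the storage term $S$, the appended stage then only has to cost less than an *average* stage of the plan.

## 3. Mechanical systems

Let $\mathcal Q$ be a compact connected smooth submanifold of a Euclidean space, without boundary and of positive dimension. Let $\mathbb E_q\subset\mathbb R^m$, $q\in\mathcal Q$, be a smooth family of linear subspaces. As in discrete mechanics [14], a state is a pair $x=(q,q')$ of consecutive configurations. Its initial and final momenta are given by maps $\pi^-(q,q')\in\mathbb E_q$ and $\pi^+(q,q')\in\mathbb E_{q'}$, smooth near the diagonal. We assume the following.

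- **(M1)** $\pi^\pm(q,q)=0$, and $\partial_2\pi^-(q,q)=\partial_2\pi^+(q,q)$ is an isomorphism from $T_q\mathcal Q$ to $\mathbb E_q$.
- **(M2)** $|\pi^+|=|\pi^-|$.

The dynamics of $x_i=(q_i,q_{i+1})$ are
$$\pi^-(q_{i+1},q_{i+2})=\pi^+(q_i,q_{i+1})+h^2u_i,\qquad u_i\in\mathbb E_{q_{i+1}}. \tag{7}$$
One example is geodesic motion with impulsive forces on any compact connected Riemannian manifold, isometrically embedded. There $\pi^-=\exp_q^{-1}q'$ and $\pi^+=-\exp_{q'}^{-1}q$. Another example is (1).

By (M1) and the inverse function theorem, $(q,q')\mapsto(q,\pi^-)$ is a diffeomorphism from a small neighborhood $M$ of the diagonal onto a bundle of balls of some radius $\varepsilon_0$. Put $p=\pi^-/h$ and $p^+=\pi^+/h$. For a rate limit $\rho>0$ and $h<\varepsilon_0/\rho$, the constraint set is
$$\mathcal X=\{x\in M:\ |p|\le\rho\}.$$
A pair $(x,u)$ belongs to $\mathcal Z$ if $x$ and its successor lie in $\mathcal X$. By (M2), the input $u=0$ is always allowed.

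The target is $x_e=(q_e,q_e)$, and the stage cost is
$$L(x,u)=\ell(q)+h^{-2}W(q,q')+|u|_R^2. \tag{8}$$
Here $R$ is symmetric positive definite. The functions $\ell$ and $W$ are smooth, and for some $c>0$,
$$\ell(q_e)=0,\quad \ell(q)\ge c|q-q_e|^2,\qquad W(q,q)=0,\quad W(q,q')\ge c|q'-q|^2 .$$
No convexity is assumed, and $\ell$ may have other local minima. We use no terminal ingredients: $F=0$, $\mathcal X_T=\mathcal X$ and $\kappa=0$. Thus $\mathcal D_N=\mathcal X$ and $E(x)=L(x,0)$.

We call $\mathcal Q,\pi^\pm,\ell,W,R$ the *data*. They do not depend on $h$. Unless stated otherwise, positive constants $c,C$ may depend on the data, on $\rho$ and on an upper bound for $Nh$ when one is assumed. They do not depend on $h$, $N$ or the plan.

Put $\|x\|^2=|q-q_e|^2+|p|^2$, which is comparable to $L(x,0)$. Along a plan, let
$$K_i=h^{-2}W(x_i),\qquad D=\sum_{i\in\mathbb Z_N}\big(K_i+|u_i|_R^2\big).$$
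So $D$ is the part of the cost spent on motion. With constants depending only on the data,
$$\big||p_{i+1}|-|p_i|\big|\le h|u_i|,\qquad ch|p_i|\le|q_{i+1}-q_i|\le Ch|p_i|,\qquad c|p_i|^2\le K_i\le C|p_i|^2. \tag{9}$$

We treat short, long and intermediate horizons in turn.

**Lemma 2.** *There is $T_0>0$, depending only on the data, such that if $Nh\le T_0$ and $\bar q$ maximizes $\ell$, then resting is the only optimal plan from $(\bar q,\bar q)$.*

*Proof.* Since $\bar q$ is a critical point, $\ell(q)\ge\ell(\bar q)-C|q-\bar q|^2$ on $\mathcal Q$. By (9) and the Cauchy–Schwarz inequality, $|q_i-\bar q|^2\le CNh^2D$ for $i\in\mathbb Z_N$. Every plan therefore costs at least $N\ell(\bar q)+(1-C(Nh)^2)D$. Only the resting plan has $D=0$. ∎

**Lemma 3.** *For each $\rho$ there are $\Gamma>0$ and $T_1>T_0$ such that, for all small $h$, all $N$ and all $x\in\mathcal X$,*
$$V_N(x)\le\Gamma h^{-1}L(x,0). \tag{10}$$
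*If moreover $Nh\ge T_1$, every optimal plan satisfies*
$$L(x_N,0)\le L_0/2. \tag{11}$$

This is the standard long-horizon argument [5–8], arranged to be uniform in $h$. It is proved in Appendix C. The next proposition covers all remaining horizons and is the main step.

**Proposition 4.** *There is $\rho_0>0$, depending only on the data, with the following property. Suppose that $R$ is a multiple of the identity or that $\rho\le\rho_0$. Then, for all small $h$ and all $N$ with $T_0\le Nh\le T_1$, every optimal plan satisfies*
$$|p_i|^2+|\nabla\ell(q_i)|^2\le ChD,\qquad i\in\mathbb Z_N, \tag{12}$$
$$(N-1)L(x_N,0)\le V_N(x_0)-L_0+h^{-2}\big(|p_0|_R^2-|p_1|_R^2\big)-\tfrac12D. \tag{13}$$

The proof, in Appendix B, is motivated by the scaling argument behind virial identities [15]. In continuous time, traversing a path $s>1$ times more slowly multiplies the three parts of the cost by $s$, $s^{-1}$ and $s^{-3}$. This lowers the cost per unit time. The initial velocity cannot be rescaled, but to first order this mismatch costs an increment of $|p|_R^2$, which telescopes along the closed loop.

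## 4. Globally stabilizing horizons

Let
$$\mathcal R_N=\{q\in\mathcal Q:\ V_N(q,q)=N\ell(q)\}$$
be the set of configurations at which resting is optimal. It always contains $q_e$. Define
$$N^*=\min\{N\ge1:\ \mathcal R_N=\{q_e\}\}.$$

**Theorem 5.** *Consider (7)–(8) under the assumptions of Section 3. Suppose that $R$ is a multiple of the identity or that $\rho\le\rho_0$. There is $h_0>0$, independent of $N$, such that for each $h\le h_0$ the number $N^*$ is finite and the following hold.*

*(i) If $N\ge N^*$, then $\mathcal R_N=\{q_e\}$ and $x_e$ is exponentially stable on all of $\mathcal X$. That is, there are $A>0$ and $\lambda\in(0,1)$, depending on $h$ and $N$, such that every closed-loop trajectory satisfies $\|x(k)\|\le A\lambda^k\|x(0)\|$.*

*(ii) If $N<N^*$, some closed-loop trajectory is constant and different from $x_e$. If $N\le N^*-2$, there is such a trajectory however ties between optimal plans are broken.*

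*(iii) If $Nh\ge T_0$, every closed-loop trajectory converges to the set $\{(q,q):q\in\mathcal R_N\}$.*

Part (iii) shows that, for $Nh\ge T_0$, even a non-stabilizing horizon cannot produce sustained motion.

*Proof.* **Exponential decay.** Suppose that (5) holds with $\Delta\ge c\|x_0\|^2$ and $S(x)\le C\|x\|^2$, where the constants may now depend on $h$ and $N$. Put $s_k=\sum_{l\ge k}\|x(l)\|^2$. By (6) and (10), $s_k\le C\|x(k)\|^2$ for some $C>1$. Hence $s_{k+1}\le(1-1/C)s_k$, which gives exponential stability.

**Long horizons.** If $Nh\ge T_1$, then (11) gives (5) with $\theta=0$, $S=0$ and $\Delta=L_0/2$. Exponential stability follows, and it forces $\mathcal R_N=\{q_e\}$. Together with Lemma 2, this yields $T_0/h<N^*\le\lceil T_1/h\rceil$.

**Intermediate horizons.** Let $T_0\le Nh\le T_1$. Dividing (13) by $N-1$ gives (5) with
$$\theta=\frac1{N-1},\qquad S(x)=\theta h^{-2}|p|_R^2,\qquad\Delta=\frac{\theta D}{2}.$$

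The function $V_N$ is upper semicontinuous. To see this, take a plan from $x$ with momenta $p_i$. From a nearby state, choose the momentum at each step $i\ge1$ to be the orthogonal projection of $p_i$ onto the current fiber $\mathbb E_q$. This defines a plan whose cost depends continuously on the initial state.

Now suppose that optimal plans from states $x^j\to x$ have $D^j\to0$. By (9), $x=(q,q)$ for some $q$, and $V_N(x^j)\to N\ell(q)$. Upper semicontinuity gives $V_N(x)\ge N\ell(q)$, so $q\in\mathcal R_N$. Theorem 1(i) shows that $D\to0$ along every closed-loop trajectory. Since $\mathcal X$ is compact, (iii) follows.

If $\mathcal R_N=\{q_e\}$, the same argument bounds $D$ away from zero when $x_0$ lies outside any given neighborhood of $x_e$. Near $q_e$ we have $|\nabla\ell(q)|\ge c|q-q_e|$, because the Hessian of $\ell$ at $q_e$ is positive definite. With (12), this gives $D\ge c\|x_0\|^2$ on all of $\mathcal X$, and hence exponential stability.

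**Monotonicity.** Keep $T_0\le Nh\le T_1$, and let $q\in\mathcal R_{N+1}$. Append the input $0$ to any optimal $N$-step plan from $(q,q)$. We have $p_0=0$, $L_0\ge\ell(q)$ and $V_N(q,q)\le N\ell(q)$. So (13) gives
$$(N+1)\ell(q)\le V_N(q,q)+L(x_N,0)\le(N+1)\ell(q)-\frac{D}{2(N-1)}.$$
Thus $D=0$, and resting is the only optimal $N$-step plan from $(q,q)$. In particular $\mathcal R_{N+1}\subset\mathcal R_N$, which completes (i).

The first claim of (ii) follows from the definition of $N^*$. The second follows from the uniqueness just proved, applied to some $q\in\mathcal R_{N+1}\setminus\{q_e\}$, or from Lemma 2 if $Nh<T_0$. ∎

## 5. Application to spacecraft attitude on SO(3)

Let $J$ in (1) be symmetric positive definite. The inertia tensor is $\tilde J$. Its eigenvalues $j_1\le j_2\le j_3$ satisfy $j_3\le j_1+j_2$, and we work in principal axes. With $f=g^{\rm T}g'$, put
$$\pi^-=(fJ-Jf^{\rm T})^\vee,\qquad\pi^+=(Jf-f^{\rm T}J)^\vee=f^{\rm T}\pi^-.$$
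For $f=\exp\xi^\times$, both maps equal $\tilde J\xi+O(|\xi|^2)$. Hence (1) has the form (7) and satisfies (M1)–(M2).

The stage cost of [1], with symmetric positive definite weights, is
$$L={\rm tr}\big(Q_g(I-g)\big)+h^{-2}{\rm tr}\big(Q_f(I-f)\big)+\tfrac12{\rm tr}\big(\tau^{\times\rm T}R_u\tau^\times\big). \tag{14}$$
For a rotation $g$ through the angle $\varphi$ about the unit axis $n$, we have ${\rm tr}(A(I-g))=(1-\cos\varphi)\,n^{\rm T}\tilde An$. It follows that (14) has the form (8), with $R=\tilde R_u/2$.

### 5.1. Smallest stabilizing horizon

Let $\beta_0=\lambda_{\min}(\tilde Q_g)$, $\beta_1=\lambda_{\max}(\tilde Q_f)$ and $\beta_2=\lambda_{\max}(\tilde J\tilde R_u\tilde J)$. For $\phi\in H^2(0,T)$ with $\phi(0)=\dot\phi(0)=0$, define
$$\mathcal I_T(\phi)=\int_0^T\big(\beta_2\ddot\phi^2+\beta_1\dot\phi^2-\beta_0\phi^2\big)\,dt .$$
Let $T_*$ be the largest $T$ for which this form is nonnegative. Rescaling to $[0,1]$ multiplies the three terms by $T^{-3}$, $T^{-1}$ and $T$. This shows that $0<T_*<\infty$, that $\mathcal I_T$ takes negative values for $T>T_*$, and that
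$$\mathcal I_T(\phi)\ge\beta_2\Big(1-\frac{T^2}{T_*^2}\Big)\int_0^T\ddot\phi^2\,dt\qquad\text{for }T<T_*. \tag{15}$$

Equivalently, $T_*$ is the first $T$ at which the form has a nontrivial kernel. A kernel element solves $\beta_2\phi^{(4)}-\beta_1\ddot\phi-\beta_0\phi=0$, with $\ddot\phi(T)=0$ and $\beta_2\phi^{(3)}(T)=\beta_1\dot\phi(T)$. Let $\lambda,\mu>0$ satisfy $\lambda^2-\mu^2=\beta_1/\beta_2$ and $\lambda^2\mu^2=\beta_0/\beta_2$. Then $\phi$ is a combination of $\cosh\lambda t-\cos\mu t$ and $\lambda^{-1}\sinh\lambda t-\mu^{-1}\sin\mu t$. The two end conditions show that $T_*$ is the first positive root of
$$(\lambda^4+\mu^4)\cosh\lambda T\cos\mu T+\lambda\mu(\lambda^2-\mu^2)\sinh\lambda T\sin\mu T+2\lambda^2\mu^2=0. \tag{16}$$

**Theorem 6.** *Consider (1) and (14), with a fixed rate limit $\rho$ as in Theorem 5.*

*(i) For all weights, $\limsup_{h\to0}hN^*\le T_*$.*

*(ii) If $Q_g$ and $R_u$ are multiples of $I$ and $Q_f$ is a multiple of $J$, then $\lim_{h\to0}hN^*=T_*$, for every $J$ and every $\rho>0$.*

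The simulations in [1] use $Q_g=I$, $Q_f=J$ and $R_u=2I$. Then $(\beta_0,\beta_1,\beta_2)=(2,j_3,4j_3^2)$, so
$$hN^*\to t_*\sqrt{j_3},\qquad t_*\approx2.49,$$
where $t_*$ is the first positive root of (16) with $\lambda^2,\mu^2=(\sqrt{33}\pm1)/8$.

For (ii) we must exclude large maneuvers that exploit the lighter axes. The following lemma does so by using the triangle inequality for the moments of inertia.

**Lemma 7.** *Let a piecewise smooth path in ${\rm SO}(3)$ start at $I$ and have body angular velocity $\omega$. Let $(v_0,v)$ be its lift to unit quaternions. Then $2j_3|v_3(t)|\le\int_0^t|\tilde J\omega|\,ds$.*

*Proof.* Decreasing $j_1$ and $j_2$ does not increase the right side, so we may assume $j_1+j_2=j_3$. From $2\dot v=v_0\omega+v\times\omega$ we obtain
$$\frac{d}{dt}|\tilde Jv|^2=\tilde J\omega\cdot(v_0\tilde Jv+w),\qquad w=\tilde J^{-1}\big((\tilde J^2v)\times v\big).$$
The vector $w$ is orthogonal to $\tilde Jv$. Since $j_1+j_2=j_3$,
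$$w=\big(-(j_2+j_3)v_2v_3,\ (j_1+j_3)v_1v_3,\ (j_1-j_2)v_1v_2\big).$$
Expanding gives
$$|w|^2=|\tilde Jv|^2|v|^2-(j_1v_1^2+j_2v_2^2-j_3v_3^2)^2.$$
As $v_0^2+|v|^2=1$, it follows that $|v_0\tilde Jv+w|\le|\tilde Jv|$. Hence $\frac d{dt}|\tilde Jv|^2\le|\tilde J\omega||\tilde Jv|$, and so $2j_3|v_3|\le2|\tilde Jv|\le\int_0^t|\tilde J\omega|\,ds$. ∎

*Proof of Theorem 6.* For a sequence $\phi_i$, write $\partial\phi_i=(\phi_{i+1}-\phi_i)/h$.

(i) Fix $T>T_*$ and let $N=\lceil T/h\rceil\ge3$. A noncritical point of $\ell$ is not in $\mathcal R_N$. Indeed, moving $g_2=g_3=\cdots$ downhill by $\varepsilon$ gains a term of order $\varepsilon$, while $D=O(\varepsilon^2)$.

In quaternions, $\ell=2v^{\rm T}\tilde Q_gv$. So every critical point $g\ne I$ has $v_0=0$, and is a half-turn about some axis $n$. Choose a smooth $\phi$ on $[0,\infty)$ with $\phi(0)=\dot\phi(0)=0$ and $\mathcal I_T(\phi)<0$. Put $\phi_i=\phi(ih)-i\phi(h)$, so that $\phi_0=\phi_1=0$.

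For small $\varepsilon$, the rotations $g_i=g\exp(\varepsilon\phi_in^\times)$ form a plan. Its cost minus $N\ell(g)$ is at most
$$\frac{\varepsilon^2}{2}\sum_{i\in\mathbb Z_N}\big(\beta_2(\partial^2\phi_i)^2+\beta_1(\partial\phi_i)^2-\beta_0\phi_i^2\big)+O(\varepsilon^3).$$
The sum does not depend on $g$, and $h$ times the sum tends to $\mathcal I_T(\phi)<0$. For small $h$, and then small $\varepsilon$, this plan is cheaper than resting. Hence $\mathcal R_N=\{I\}$ and $N^*\le N$.

(ii) Fix $T<T_*$ and let $Nh\le T$. Let $\bar g$ be the half-turn about the third axis, and take any plan from rest at $\bar g$. Put $\phi_i=(h/j_3)\sum_{l<i}|p_l|$.

If $(v_0,v)$ represents $\bar g^{\rm T}g_i$, then $\ell(g_i)=\ell(\bar g)-2\beta_0v_3^2$. Write $f_l=\exp\xi_l^\times$ with $\xi_l$ small, so that $|\tilde J\xi_l|\le(1+Ch)h|p_l|$. Lemma 7, applied along these arcs, gives $2|v_3|\le(1+Ch)\phi_i$.

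Next, $\tilde Q_f=(\beta_1/j_3)\tilde J$ and $\tilde R_u=(\beta_2/j_3^2)I$. Together with (9), this gives
$$K_i\ge(1-Ch)\frac{\beta_1}{2j_3}p_i^{\rm T}\tilde J^{-1}p_i\ge(1-Ch)\frac{\beta_1}2(\partial\phi_i)^2,\qquad|\tau_i|_R^2\ge\frac{\beta_2}2(\partial^2\phi_i)^2 .$$
Therefore
$$2h\Big(\sum_{i\in\mathbb Z_N}L_i-N\ell(\bar g)\Big)\ge h\sum_{i\in\mathbb Z_N}\big(\beta_2(\partial^2\phi_i)^2+(1-Ch)\beta_1(\partial\phi_i)^2-(1+Ch)\beta_0\phi_i^2\big). \tag{17}$$

Let $\psi(0)=0$, and let $\dot\psi$ be piecewise linear with $\dot\psi(ih)=\partial\phi_i$ for $0\le i\le N$. Then $\dot\psi(0)=0$, and $\ddot\psi=\partial^2\phi_i$ on $(ih,(i+1)h)$. Put $\chi^2=\int_0^{Nh}\ddot\psi^2$. We have $|\psi|,|\dot\psi|\le C\chi$, and $|\psi-\phi_i|\le Ch\chi$ on the $i$th interval. Also
$$\Big|h\sum_{i\in\mathbb Z_N}(\partial\phi_i)^2-\int_0^{Nh}\dot\psi^2\Big|\le2h\int_0^{Nh}|\dot\psi\ddot\psi|\le Ch\chi^2.$$
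So the right side of (17) is at least $\mathcal I_{Nh}(\psi)-Ch\chi^2$. By (15), this is nonnegative for small $h$. Thus $\bar g\in\mathcal R_N$ for all $N\le T/h$, and $hN^*>T$. ∎

### 5.2. Torque constraints

**Corollary 8.** *Let the weights in (14) be arbitrary, and let $T>T_*$ and $\bar\tau>0$. For every sufficiently small $\rho$, the following holds for all small $h$. MPC with horizon $N=\lceil T/h\rceil$, constraints $|p|\le\rho$ and $|\tau|\le\bar\tau$, and no terminal ingredients is exponentially stabilizing on ${\rm SO}(3)\times\{|p|\le\rho\}$.*

*Proof.* We show that optimal plans of the problem without torque constraint satisfy $|\tau_i|\le C\sqrt\rho$. For small $\rho$ the two problems then have the same optimal plans, and Theorems 5 and 6 apply. In this proof, constants are independent of $\rho\le1$.

Write $p^+=\Psi(p)=f^{\rm T}p$, where $f$ is a smooth function of $hp$. Then $|\Psi(p)|=|p|$, $\Psi(p)=p+O(h\rho^2)$ and $\Psi'=I+O(h\rho)$. Use $p_1,\dots,p_N$ as decision variables, so that $h\tau_i=p_{i+1}-\Psi(p_i)$.

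The derivative of each $g_l$ with respect to $p_i$ is $O(h)$. So the derivative of the total state cost with respect to $p_i$ is bounded. For $1\le i\le N-1$, the optimality condition in $p_i$ therefore reads
$$\tau_i-\tau_{i-1}=h(e_i+\nu_iR^{-1}p_i),\qquad|e_i|\le C(1+|\tau_i|),$$
with a multiplier $\nu_i\ge0$ that vanishes unless $|p_i|=\rho$.

If $|p_i|=\rho$, then $p_i\cdot\tau_{i-1}\ge0$ and $\Psi(p_i)\cdot\tau_i\le0$. Hence $p_i\cdot(\tau_i-\tau_{i-1})\le Ch\rho^2|\tau_i|$, which gives $\nu_i\rho\le C(1+|\tau_i|)$. In all cases,
$$|\tau_i-\tau_{i-1}|\le Ch(1+|\tau_i|).$$
Optimality gives $\tau_{N-1}=0$. Backward induction then yields $|\tau_i|\le C$, and so $|\tau_i-\tau_{i-1}|\le Ch$.

Extend the plan by zero torque and sum the dynamics over $n$ steps from $i$. This gives
$$nh|\tau_i|\le2\rho+Cnh\rho^2+C(nh)^2 .$$
For $h\le\sqrt\rho$, the choice $n=\lceil\sqrt\rho/h\rceil$ proves the bound. ∎

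**Remark 2.** The prediction time in Corollary 8 depends on neither $\bar\tau$ nor $\rho$. By comparison, suppose that the attitudes in a terminal set keep a fixed distance from some attitude $g$. Reaching that set from rest at $g$, as [1] requires, takes $Nh\ge c\max(\rho^{-1},\bar\tau^{-1/2})$ by (9), with $c$ independent of both bounds.

Similarly, a constant $\bar\gamma$ with $V_N\le\bar\gamma L(\cdot,0)$ for all $N$ is at least of order $1/(h\rho)$, because leaving a fixed neighborhood of a half-turn takes that many steps. The horizon bounds of [5–8] that are expressed through $\bar\gamma$ therefore also diverge as $\rho\to0$.

## 6. Conclusion

We weakened the terminal condition for MPC on manifolds by comparing the appended stage with the average stage of the plan. For the fast-sampled mechanical systems of Theorem 5, this gave a necessary and sufficient condition on the horizon. For the spacecraft weights of [1], it gave the limiting value of the smallest prediction time for every rigid body.

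As in [1], the optimal control problem is assumed to be solved globally. The bounds $h_0$ and $\rho_0$ are not computed explicitly. Theorem 1 allows general compact constraints, but we have not verified its hypothesis for short horizons with active torque constraints, attitude constraints or potential forces.

## Appendix A. Proof of Theorem 1

Delete the first step of an optimal plan and append $\kappa(x_N)$. By (3), the result is a plan from $x_1$. This proves recursive feasibility, and it gives
$$V_N(x_1)\le V_N(x_0)-L_0+E(x_N). \tag{A.1}$$

Fix a closed-loop trajectory, and write $V(k)$, $L(k)$, $F(k)$, $S(k)$ for the values along it. If $\theta=0$, set $H=0$. If $\theta>0$, set
$$H(k)=\sum_{i\in\mathbb Z_N}\big[(N-1-i)L(k+i)+F(k+i)\big]\ge0 .$$
Sums over future states also appear in the non-monotonic Lyapunov functions of [16].

When $\theta>0$, we have $x(k+N)\in\mathcal D_N\subset\mathcal X_T$. So the next $N$ steps of the closed loop form a plan from $x(k)$, and its cost is at least $V(k)$. Therefore
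$$\begin{aligned}H(k+1)-H(k)&=\sum_{i\in\mathbb Z_N}L(k+i)+F(k+N)-NL(k)-F(k)\\&\ge V(k)-NL(k)-F(k).\end{aligned}$$
Combining this with (A.1) and (5), we find that $Y=V+S-\theta H$ satisfies
$$Y(k+1)\le Y(k)-\Delta(k).$$
The sequence $Y$ is bounded, because $L$, $F$ and $S$ are bounded. This proves (i).

Under the assumptions of (ii), $\Delta(k)\to0$ implies $x(k)\to x_e$. Then $V(k)$, $S(k)$ and $L(k)\le V(k)$ tend to zero. If $\theta>0$, so does $F(k)$. Hence $Y(k)\to0$, and
$$\sum_k\Delta(k)\le Y(0)\le V(0)+S(0).$$
This is (6). In particular $\gamma(d(x(k),x_e))\le V(0)+S(0)$ for all $k$, which gives Lyapunov stability. ∎

## Appendix B. Proof of Proposition 4

**Step 1: the cost in ambient coordinates.** Let $P$ be the nearest-point projection from a tubular neighborhood onto $\mathcal Q$, and let $P^\perp y=y-Py$. For $y$ near $\mathcal Q$ and small ambient vectors $\xi,\sigma$, put $y_1=y+\xi$, $y_2=y+2\xi+\sigma$, and
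$$b(y,\xi,\sigma)=\Big(R^{1/2}\big[\pi^-(Py_1,Py_2)-\pi^+(Py,Py_1)\big],\ \ P^\perp y_2-2P^\perp y_1+P^\perp y\Big).$$
This map is smooth and independent of $h$. By (M1), $\partial_1\pi^\pm=-\partial_2\pi^\pm$ on the diagonal. Hence, for all such $y$,
$$b(y,0,0)=0,\qquad b_\xi(y,0,0)=0,\qquad b_\sigma(y,0,0)\sigma=\big(R^{1/2}\partial_2\pi^-P'(y)\sigma,\ \sigma-P'(y)\sigma\big). \tag{B.1}$$
The last map is injective, uniformly in $y$.

For $z=(y,\omega,a)$, define
$$G=h^{-1}\pi^-(Py,P(y+h\omega)),\qquad K=h^{-2}W(Py,P(y+h\omega)),\qquad B=h^{-2}b(y,h\omega,h^2a),$$
$$\Lambda(z)=\ell(Py)+K+|B|^2 .$$
To an ambient sequence $q_0,\dots,q_{N+1}$, associate
$$\omega_i=(q_{i+1}-q_i)/h,\qquad a_i=(\omega_{i+1}-\omega_i)/h,\qquad z_i=(q_i,\omega_i,a_i).$$
Along a plan, $G(z_i)=p_i$, $B(z_i)=(R^{1/2}u_i,0)$ and $\Lambda(z_i)=L_i$. For a nearby ambient sequence, $G$ gives the momenta of the projected sequence, and $\Lambda$ bounds its stage costs from above.

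Along any plan, $|\omega_i|$ is comparable to $|p_i|\le\rho$, so $|h\omega_i|$ and $|h^2a_i|$ are at most $Ch$. By (B.1), $b=b_\sigma(y,0,0)\sigma+O(|\xi|^2+|\sigma|^2)$. For small $h$ and every $N$, it follows that
$$|u_i|\le C(|a_i|+|\omega_i|^2),\qquad|a_i|\le C(|u_i|+|\omega_i|^2). \tag{B.2}$$

**Step 2: a priori bounds.** Fix an optimal plan with $T_0\le Nh\le T_1$. Its last input affects only its own penalty, so $u_{N-1}=0$. Comparison with zero input gives $D\le C/h$. By (B.2),
$$|u_i|+|a_i|\le Ch^{-1/2},\qquad\sum_{i\in\mathbb Z_N}\big(|\omega_i|^2+|a_i|^2\big)\le CD. \tag{B.3}$$

Take $h\le T_0$ and $n=\lceil T_0/h\rceil$. Each $i\in\mathbb Z_N$ lies in a block $\mathcal J\subset\mathbb Z_N$ of $n$ consecutive indices. By (9), $|p_i|\le|p_l|+h\sum_{r\in\mathcal J}|u_r|$ for every $l\in\mathcal J$. Squaring and averaging over $l$ gives
$$|p_i|^2\le\frac2n\sum_{l\in\mathcal J}|p_l|^2+2nh^2\sum_{l\in\mathcal J}|u_l|^2\le C_1hD, \tag{B.4}$$
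where $C_1$ depends only on the data. The same bound holds for $|p_N|=|p_{N-1}|$.

On the segments joining consecutive $z_i$, we have ${\rm dist}(y,\mathcal Q)\le Ch$, $|\omega|\le C$ and $|a|\le Ch^{-1/2}$. Recall (B.1), that $\pi^-$ vanishes on the diagonal, and that $W$ vanishes there with its first derivatives. On these segments, Taylor's theorem then gives:

- $B,B_y,B_{yy}=O(|\omega|^2+|a|)$, and $B_\omega,B_a,B_{y\omega},B_{\omega\omega},B_{ya}=O(1)$.
- $B_{\omega a}=O(h)$, $B_{aa}=O(h^2)$, and $|B_a\alpha|\ge c|\alpha|$ for all $\alpha$.
- $K_y=O(|\omega|^2)$, $K_\omega=O(|\omega|)$, and $K''=O(1)$.
- $G,G_{yy},G_{y\omega}=O(1)$, $G_{\omega\omega}=O(h)$, and $G_\omega\omega=G+O(h|\omega|^2)$.

**Step 3: the optimality condition, and proof of (12).** Consider an ambient variation with $\delta q_0=\delta q_1=0$. Call it *admissible* if the induced variation of $|G(q_i,\omega_i)|^2$ is positive at every $i\in\{1,\dots,N\}$ with $|p_i|=\rho$. For small $\varepsilon>0$, the points $P(q_i-\varepsilon\delta q_i)$ then form a plan from $x_0$. Optimality implies
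$$\sum_{i\in\mathbb Z_N}\Lambda'(z_i)\delta z_i\le0. \tag{B.5}$$

The bound on $p_i$ in (12) is (B.4). If $C_1hD\ge\rho^2$, the bound on $\nabla\ell$ holds because $\nabla\ell$ is bounded.

Otherwise $hD\le C$, no rate constraint is active, and every variation is admissible. Let $e$ be a unit vector with $\nabla\ell(q_0)\cdot e=|\nabla\ell(q_0)|$. Take $\delta q_i=h^2i(i-1)e$, so that $\delta\omega_i=2hie$ and $\delta a_i=2e$. All three are bounded. By (B.5), Step 2 and (B.3),
$$\sum_{i\in\mathbb Z_N}h^2i(i-1)\nabla\ell(q_i)\cdot e\le C\sum_{i\in\mathbb Z_N}\big(|\omega_i|+|a_i|+|a_i|^2\big)\le C\big(\sqrt{ND}+D\big)\le Ch^{-1}\sqrt{hD}.$$
The weights on the left are nonnegative, and their sum is comparable to $1/h$. By (B.4) and (9), $|\nabla\ell(q_i)-\nabla\ell(q_0)|\le C\sqrt{hD}$. This proves (12), first for $i=0$ and then for all $i$.

**Step 4: two estimates for $\Lambda$.** The first is approximate homogeneity. By (B.1),
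$$b_\xi\xi+2b_\sigma\sigma-2b=O(|\xi|^3+|\xi||\sigma|+|\sigma|^2).$$
Hence $B_\omega\omega+2B_aa=2B+O(h(|\omega|+|a|))$. Likewise $K_\omega\omega=2K+O(h|\omega|^3)$. It follows that
$$\Lambda'(z_i)(0,\omega_i,2a_i)=2K_i+4|u_i|_R^2+O\big(h(|\omega_i|^2+|a_i|^2)\big). \tag{B.6}$$

The second is a lower bound for the Hessian. Let $\zeta=(\eta,\nu,\alpha)$ and $A=1+|a|\le Ch^{-1/2}$. Step 2 gives
$$|B'\zeta|^2\ge c|\alpha|^2-CA^2|\eta|^2-C|\nu|^2,$$
$$|B\cdot B''[\zeta,\zeta]|\le CA\big(A|\eta|^2+|\nu|^2+|\eta||\alpha|+h|\nu||\alpha|+h^2|\alpha|^2\big).$$
For small $h$, Young's inequality absorbs the occurrences of $\alpha$ in the second line into $c|\alpha|^2$. Therefore
$$\Lambda''[\zeta,\zeta]\ge-CA^2|\eta|^2-CA|\nu|^2 .$$

Now let $\zeta=z_i-z_{i-1}$, so that $\eta=h\omega_{i-1}$ and $\nu=ha_{i-1}$. Taylor's formula at $z_i$ reads $\Lambda'(z_i)\zeta=L_i-L_{i-1}+\frac12\Lambda''[\zeta,\zeta]$, with the Hessian evaluated on the segment. For $1\le i\le N-1$, we obtain
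$$\Lambda'(z_i)(z_i-z_{i-1})\ge L_i-L_{i-1}-Ch^{3/2}\big(|\omega_{i-1}|^2+|a_{i-1}|^2+|a_i|^2\big). \tag{B.7}$$

**Step 5: the time dilation.** Take $\delta q_0=0$ and $\delta q_i=(i-1)(q_i-q_{i-1})$ for $i\ge1$. Taking differences gives
$$\delta z_0=(0,0,\omega_1/h),\qquad\delta z_i=(i-1)(z_i-z_{i-1})+(0,\omega_i,2a_i)\quad(1\le i\le N-1). \tag{B.8}$$
The first two components of the last formula also hold for $i=N$.

We check that this variation is admissible. By Step 2,
$$(|G|^2)''[\zeta,\zeta]\ge-C(|\eta|^2+|\eta||\nu|+h|\nu|^2).$$
For $\eta=h\omega_{i-1}$ and $\nu=ha_{i-1}$, the right side is at least $-Ch^{3/2}$. Since $i-1\le T_1/h$, the variation of $|G|^2$ at an index with $|p_i|=\rho$ is at least
$$(i-1)\big(\rho^2-|p_{i-1}|^2-Ch^{3/2}\big)+2\rho^2-Ch\ \ge\ 2\rho^2-C\sqrt h .$$
This is positive for small $h$, so (B.5) applies.

**Step 6: proof of (13).** Summation by parts gives
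$$\sum_{i=1}^{N-1}(i-1)(L_i-L_{i-1})=(N-1)L_{N-1}-\big(V_N(x_0)-L_0\big).$$
By (B.3) and (B.6)–(B.8),
$$\sum_{i=1}^{N-1}\Lambda'(z_i)\delta z_i\ge(N-1)L_{N-1}-V_N(x_0)+L_0+\sum_{i=1}^{N-1}\big(K_i+|u_i|_R^2\big)-C\sqrt h\,D. \tag{B.9}$$

For $i=0$, we use $hu_0=p_1-p_0^+$ and $G_\omega(q_1,\omega_1)\omega_1=p_1+O(h|\omega_1|^2)$. These give
$$\begin{aligned}\Lambda'(z_0)\delta z_0&=\frac2h\,u_0^{\rm T}R\,G_\omega(q_1,\omega_1)\omega_1\\&=h^{-2}\big(|p_1|_R^2-|p_0^+|_R^2\big)+|u_0|_R^2+O(|u_0||\omega_1|^2).\end{aligned} \tag{B.10}$$
By (B.3) and (B.4), the error is at most $C\sqrt h\,D$.

If $R$ is a multiple of the identity, then $|p_0^+|_R=|p_0|_R$ by (M2). In general, (M1) gives $|\pi^+-\pi^-|=O(|\pi^-|^2)$. So there is $C_0>0$, depending only on the data, such that
$$h^{-2}\big||p_0^+|_R^2-|p_0|_R^2\big|\le C_0|p_0|^3/h\le C_0C_1\rho D .$$
Define $\rho_0=1/(4C_0C_1)$. Under either hypothesis of the proposition, replacing $p_0^+$ by $p_0$ changes (B.10) by at most $D/4$.

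Add (B.9) and (B.10), apply (B.5), and use $K_0\le ChD$. The result is
$$(N-1)L_{N-1}\le V_N(x_0)-L_0+h^{-2}\big(|p_0|_R^2-|p_1|_R^2\big)-\big(\tfrac34-C\sqrt h\big)D. \tag{B.11}$$

Finally, $u_{N-1}=0$ and (B.2) give $|a_{N-1}|\le C|\omega_{N-1}|^2$. By Step 2 and (12),
$$L(x_N,0)-L_{N-1}\le Ch\big(|\nabla\ell(q_{N-1})||\omega_{N-1}|+|\omega_{N-1}|^2\big)\le Ch^2D .$$
So replacing $L_{N-1}$ by $L(x_N,0)$ in (B.11) adds at most $ChD$ to the left side. For small $h$, (13) follows. ∎

## Appendix C. Proof of Lemma 3

Let $h\le1$ be small enough for (B.2), and let $n=\lceil1/h\rceil$. From $x$, first brake by choosing
$$p_{i+1}=\frac{n-i-1}{n-i}\,p_i^+,\qquad i\in\mathbb Z_n .$$
Then $|p_i|=(1-i/n)|p_0|$ and $|u_i|\le|p_0|$. The system comes to rest at $q_n$, and $|q_i-q_e|\le C\|x\|$ throughout.

Let $\sigma:[0,1]\to\mathcal Q$ be a minimizing geodesic from $q_n$ to $q_e$ in the induced metric. Its first two ambient derivatives are bounded by $C\|x\|$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Continue with
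$$q_{n+i}=\sigma(\chi(ih/s)).$$
For a sufficiently large constant $s\ge1$, the rate limit holds, and (B.2) gives $|u_i|\le C\|x\|$. This trajectory reaches $x_e$ within $C/h$ steps and stays there. Each step costs at most $C\|x\|^2$. Truncating it at any horizon proves (10).

For an optimal plan, put $\Sigma_i=\sum_{l=i}^{N-1}L_l=V_{N-i}(x_i)$. By (10), $\Sigma_i\le\Gamma L_i/h$, and so $\Sigma_{i+1}\le(1-h/\Gamma)\Sigma_i$. For $N\ge n$, it follows that
$$\Sigma_{N-n}\le e^{-(N-n)h/\Gamma}\,\Gamma L_0/h .$$
For $N-n\le l<N$, (9) gives
$$\|x_N\|\le\|x_l\|+Ch\sum_{i=N-n}^{N-1}\big(|p_i|+|u_i|\big).$$
Squaring and averaging over $l$ yields $\|x_N\|^2\le Ch\Sigma_{N-n}$. Hence $L(x_N,0)\le Ce^{-Nh/\Gamma}L_0$, with $C$ independent of $h$ and $N$. A sufficiently large $T_1$ gives (11). ∎

## References

[1] U. V. Kalabić, R. Gupta, S. Di Cairano, A. M. Bloch, I. V. Kolmanovsky. MPC on manifolds with an application to the control of spacecraft attitude on SO(3). *Automatica* 76, 2017. arXiv:1509.08567.

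[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36, 2000.

[3] S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters* 39, 2000.

[4] T. Lee, N. H. McClamroch, M. Leok. A Lie group variational integrator for the attitude dynamics of a rigid body with applications to the 3D pendulum. *Proc. IEEE Conference on Control Applications*, 2005.

[5] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automatic Control* 50, 2005.

[6] L. Grüne, A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automatic Control* 53, 2008.

[7] L. Grüne, J. Pannek, M. Seehafer, K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM J. Control Optim.* 48, 2010. arXiv:1006.2529.

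[8] J. Köhler, M. N. Zeilinger, L. Grüne. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. *IEEE Trans. Automatic Control* 68, 2023. arXiv:2110.11021.

[9] T. Westenbroek, A. Siththaranjan, M. Sarwari, C. J. Tomlin, S. S. Sastry. On the computational consequences of cost function design in nonlinear optimal control. arXiv:2204.01986, 2022.

[10] M. Perez, I. Sanchez, F. Fele, D. Limon. On the recursive feasibility and stability of MPC without terminal constraints. arXiv:2611.23017, 2026.

[11] A. Bahari Kordabad, R. Majumdar, S. Soudjani, A. Taheri. Rethinking terminal conditions in model predictive control with Lean verification. arXiv:2612.39465, 2026.

[12] M. A. Müller, K. Worthmann. Quadratic costs do not always work in MPC. *Automatica* 82, 2017.

[13] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

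[14] J. E. Marsden, M. West. Discrete mechanics and variational integrators. *Acta Numerica* 10, 2001.

[15] G. H. Derrick. Comments on nonlinear wave equations as models for elementary particles. *J. Math. Phys.* 5, 1964.

[16] A. A. Ahmadi, P. A. Parrilo. Non-monotonic Lyapunov functions for stability of discrete time nonlinear and switched systems. *Proc. IEEE Conference on Decision and Control*, 2008.
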